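# Learning Invariant Signal Sets from One Incomplete Operator: The Klein Four-Group Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear measurements are needed to learn a signal set without ground truth when the set is invariant under a compact group. For cyclic groups, Tachella, Chen and Davies (2023) proved that $m>2k+\mu+1$ generic measurements suffice. Here $k$ is the dimension of the set and $\mu$ is the largest multiplicity-to-dimension ratio of an irreducible representation. They conjectured the same bound for every compact group. We determine, up to the additive constant, the groups for which it holds. If the group has no quotient $\mathbb Z_2\times\mathbb Z_2$, then $m>2k+\mu+5$ suffices. If it has such a quotient, the bound fails by an arbitrarily large amount. For every compact group, $m>2k+\max\{\mu,n_1/2\}+5$ suffices, where $n_1$ is the total multiplicity of the real one-dimensional representations.

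## 1. Introduction

In medical and scientific imaging, clean training signals are often unavailable, and the signal model must be learned from measurements $y=Ax$. One incomplete operator $A\in\mathbb R^{m\times n}$ says nothing about its own kernel. Equivariant imaging (Chen et al., 2021) gets around this by assuming that the signal set is invariant under a group of transformations $T_g$. Data from $A$ then also serve as data from every $AT_g$.

Tachella et al. (2023) gave the identification theory for this approach. For compact cyclic groups, almost every $A$ with $m>2k+\mu+1$ identifies the signal set (their Theorem 9, in the arXiv numbering). Their Conjecture 10 extends this bound to all compact groups. The extension matters because two-dimensional shifts, three-dimensional rotations and permutations do not form cyclic groups. We ask:

> *For which compact groups do $2k+\mu+O(1)$ generic measurements identify every invariant signal set of dimension $k$?*

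A false signal $v$ is consistent with the data when its orbit can be written as $T_gv=x_g+z_g$, with true signals $x_g$ and residuals $z_g\in\ker A$. We classify false signals by the rank of their residuals. Residuals of rank at least six are excluded by a second-moment bound. Smaller ranks require the structure of real representations, and the only excess over the conjectured bound comes from real characters.

Our contributions are as follows.

1. In Section 3, we give a sufficient number of measurements for every compact group. We deduce a necessary and sufficient condition on the group for the conjectured bound to hold up to a constant.
2. In Section 4, we reduce identification of an arbitrary set of box-counting dimension $k$ to a linear inequality between ranks.
3. In Section 5, we establish that inequality for each residual rank.

### 1.1 Related work

For a known set of dimension $k$, almost every operator with $m>2k$ is injective on the set (Sauer et al., 1991). Tachella et al. (2022) treat unknown sets observed through several independent operators. Besides the cyclic theorem, Tachella et al. (2023) give a cyclic example in which $2k+\mu-2$ measurements fail; see also the monograph of Tachella and Davies (2026). Their theorem applies to other groups through a cyclic subgroup, which can greatly increase $\mu$.

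Our reduction is a Kakeya-type form of the Brascamp–Lieb inequality, close to results of Bennett et al. (2018) and Maldague (2022). We prove it directly. The proof uses an index-selection argument of Bennett et al. (2008), scaling as in Garg et al. (2018), the entropy viewpoint of Carlen and Cordero-Erausquin (2009), and the I-MMSE identity of Guo et al. (2005).

Our second-moment bound is akin to spectral bounds on matrix rigidity (Kashin and Razborov, 1998). We also use the uniqueness argument of Harder and Narasimhan (1975) and an uncertainty principle in the style of Donoho and Stark (1989). The rank-one analysis is related to bounds on average fixed-space dimensions (Guralnick and Maróti, 2011). The counterexamples use bent functions (Rothaus, 1976).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_E$ for the orthogonal projection onto $E$, and $(\cdot)_+$ for the positive part. The Haar probability measure is $\nu$. Unless stated otherwise, $\mathbb E$ averages over $h\sim\nu$.

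## 2. Problem Formulation: Learning from Invariance

Let $T$ be a continuous representation of a compact group $G$ on $\mathbb R^n$. After a change of basis, every $T_g$ is orthogonal. Decompose
$$\mathbb R^n=\bigoplus_j V_j^{\oplus c_j}$$
into inequivalent real irreducible representations. Let $s_j=\dim V_j$. The commutant $K_j$ of $V_j$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, of dimension $e_j\in\{1,2,4\}$. A *real character* is a component with $s_j=1$. Put
$$\mu=\max_j\frac{e_jc_j}{s_j},\qquad n_1=\sum_{s_j=1}c_j,\qquad \beta=\Big(\sum_{s_j=1}c_j^2\Big)^{1/2},\qquad \mu^*=\max\{\mu,n_1/2\}.$$
The number $\mu$ equals the largest multiplicity-to-dimension ratio in the complex decomposition, which is the parameter in the conjecture.

**Assumption 1.** The nonempty set $\mathcal X\subset\mathbb R^n$ is $G$-invariant. It is either bounded with upper box-counting dimension at most $k$, or a cone whose intersection with the unit ball has upper box-counting dimension at most $k$.

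This covers the signal sets of Tachella et al. (2023).

**Definition 2.** An *alias* is a point $v\notin\mathcal X$ with $AT_gv\in A\mathcal X$ for all $g\in G$. We say that $A$ *identifies* $\mathcal X$ if there is no alias.

If $A$ identifies $\mathcal X$ and is injective on it, then $\mathcal X$ is the only invariant set with measurement set $A\mathcal X$.

As a small example, let $\mathbb Z_2^2$ act on four blocks of size $c$ by the sign patterns
$$(+,+,+,+),\quad(+,-,+,-),\quad(+,+,-,-),\quad(+,-,-,+).$$
Horizontal and vertical flips of an image with even side lengths act this way in a suitable basis. Let $\mathcal X$ be the vectors supported on one block, so $k=\mu=c$.

If $m<4c$, a generic $A$ has a kernel vector $z=(z_1,z_2,z_3,z_4)$ with no zero block. Every transform of $v=(z_1,z_2,z_3,-z_4)$ differs from $z$ or from $-z$ in only one block. Hence $v$ is an alias. Taking $c=3$ and $m=11$ contradicts the conjecture.

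## 3. Necessary and Sufficient Condition on the Group

The example uses four real characters. Our main theorem shows that real characters account for every failure of the conjectured bound beyond an additive constant.

**Theorem 3.** *Let $G$ be any compact group and let $\mathcal X$ satisfy Assumption 1. Almost every $A\in\mathbb R^{m\times n}$ identifies $\mathcal X$ and is injective on it, provided that*
$$m>2k+\max\{\mu,\ n_1/2\}+5. \tag{1}$$
*The same conclusion holds if*
$$m>2k+\max\{1.08\,\mu,\ \beta\}+5. \tag{2}$$

Bound (2) is the better one when many real characters occur. Neither $n_1/2$ nor $\beta$ can be lowered in general by more than a constant.

**Proposition 4.** *Suppose $G$ maps continuously onto $\mathbb Z_2^{2t}$, where $t\ge1$. For every integer $c\geq1$, there are a representation and a set satisfying Assumption 1 with*
$$\mu=c,\qquad n_1=4^tc,\qquad\beta=2^tc,\qquad k=c(4^t-2^t)/2,$$
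*for which almost every $A$ with $m\le 2k+\beta-1$ has an alias.*

For $t=1$ we have $\beta=n_1/2=2\mu$. Combining the two results gives the classification.

**Corollary 5 (necessary and sufficient condition).** *For a compact group $G$, the following are equivalent.*

1. *$G$ has no continuous homomorphism onto $\mathbb Z_2\times\mathbb Z_2$.*
2. *For every representation and every $\mathcal X$ satisfying Assumption 1, almost every $A$ with $m>2k+\mu+5$ identifies $\mathcal X$.*
3. *Statement 2 holds with $5$ replaced by some constant depending on $G$.*

The condition holds for all connected compact groups, all finite groups of odd order, all symmetric groups and all orthogonal groups.

**Example 1 (image shifts).** For cyclic shifts of $N\times N$ images, $\mu=1$ and $n_1\le4$. Thus $m>2k+7$ suffices at every resolution. The best cyclic subgroup gives only $m>2k+N+1$.

**Example 2 (spherical signals).** For $SO(3)$ acting on spherical harmonics of degree less than $N$, we have $\mu=n_1=1$. Thus $m>2k+6$ suffices. A cyclic subgroup again gives at best $m>2k+N+1$.

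## 4. Low-Rank Structure of Aliases

Fix $h_1,\dots,h_J\in G$. A *configuration* is a tuple $(v,x_1,\dots,x_J)\in\mathbb R^n\times\mathcal X^J$. Its residuals are $z_l=T_{h_l}v-x_l$, their span is $U$, and its *rank* is $\rho=\dim U$.

The condition $U\subset\ker A$ imposes $m\rho$ equations on $A$. We therefore want the possible spaces $U$ to form a set of dimension less than $m\rho$. A perturbation $u$ of $v$ and a tilt $H:U\to U^\perp$ of $U$ move $x_l$, modulo $U$ and to first order, by
$$\bar B_l(u,H)=P_{U^\perp}T_{h_l}u-Hz_l .$$

**Definition 6.** A configuration of rank $\rho\ge1$ is *certified* if there are $\omega_1,\dots,\omega_J,\Delta\ge0$ such that $k\sum_l\omega_l+\Delta<m\rho$ and
$$\dim W\le\sum_l\omega_l\dim(\bar B_lW)+\Delta\quad\text{for every subspace }W\subset\mathbb R^n\oplus\operatorname{Hom}(U,U^\perp). \tag{3}$$

This linear condition is enough even though $\mathcal X$ need not be smooth.

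**Lemma 7.** *For fixed $h_1,\dots,h_J$ and almost every $A$, no certified configuration has $U\subset\ker A$.*

### 4.1 Profiles and defects

To find certificates, we factor the residuals along the whole orbit as $z_h=Z_0a(h)$, with $Z_0\in\mathbb R^{n\times\rho}$.

**Definition 8.** A *profile of rank $\rho$* is a bounded Borel map $a:G\to\mathbb R^\rho$, nonzero almost everywhere, with $\mathbb E\,aa^\top=I_\rho$. For a subspace $W\subset\mathbb R^n\oplus\mathbb R^{n\times\rho}$ and an integrable weight $\omega\ge0$ on $G$, put
$$B_h(u,H)=T_hu-Ha(h),\qquad r_h(W)=\dim(B_hW),$$
$$\Phi_\omega(W)=\dim W-\mathbb E[\omega(h)r_h(W)],\qquad \operatorname{def}(\omega)=\max_W\Phi_\omega(W).$$

The maximum exists because $\Phi_\omega$ is upper semicontinuous on the compact set of subspaces. A weight of mean $2\rho$ and defect $\rho\kappa$ yields a certificate whenever $m>2k+\kappa+\rho$, as shown in Appendix G.

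## 5. Defect Analysis

We bound the defect separately for rank one, rank two and higher ranks.

**Proposition 9.** *For every profile of rank one, $\operatorname{def}(2)\le\min\{\mu^*,\beta\}$.*

The main step is that a real irreducible representation of dimension at least two has zero defect, whatever the profile.

**Proposition 10.** *For every profile of rank two, at least one of the following holds.*

1. *Some weight of mean $4$ has defect at most $\max\{2\mu,\min(\mu^*,\beta)\}$.*
2. *Let $h_1,\dots,h_4$ be independent Haar elements. For one of the tuples $(h_1,h_2,h_3,h_4)$ and $(h_1,h_2,h_3h_1,h_3h_2)$, the four maps $B_h$ have trivial common kernel with positive probability.*

In the second case, unit weights on four group elements give defect zero.

**Proposition 11.** *For every profile of rank $\rho\ge3$,*
$$\operatorname{def}(\rho+\|a\|^2)\le\rho\mu^*,\qquad \operatorname{def}(2+\tfrac43\|a\|^2)\le1.08\,\rho\mu .$$

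We use these propositions for $\rho\le5$, which is the source of the constant $5$. For $\rho\ge6$, a direct bound on the maps $\bar B$ gives a certificate as soon as $m>2k+\mu+1$.

## 6. Discussion

Corollary 5 decides the conjectured bound for each compact group up to its additive constant. We do not know whether $5$ can be lowered to $1$ for groups without a Klein four quotient. For groups with such a quotient, Proposition 4 shows sharpness only at particular values of $k$, and we do not claim that Theorem 3 is optimal when $k$ is much smaller than $n_1$. The results concern exact identification by a generic operator and do not address noise or computation.

## Appendix A. Proofs of Proposition 4 and Corollary 5

On $\mathbb Z_2^{2t}$, let $q(g)=\sum_{i\le t}g_{2i-1}g_{2i}$. The form $\langle y,g\rangle=q(y+g)+q(y)+q(g)$ is bilinear and nondegenerate. The function $q$ equals $1$ at exactly $b=(4^t-2^t)/2$ points.

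Take a block $\mathbb R^c$ for each $y$, on which $g$ acts by $(-1)^{\langle y,g\rangle}$. Let $\mathcal X$ be the vectors with at most $b$ nonzero blocks. Then $k=cb$ and $n=2k+\beta$.

For $m<n$, almost every $A$ has a kernel vector $z$ with no zero block. Set $v_y=(-1)^{q(y)}z_y$, so $v\notin\mathcal X$. Block $y$ of $T_gv-(-1)^{q(g)}z$ vanishes exactly when $q(y+g)=0$. This vector therefore lies in $\mathcal X$, and $v$ is an alias. This proves Proposition 4.

For Corollary 5, statement 1 implies that $G$ has at most two real characters. Then $n_1\le2\mu$, and (1) gives statement 2. Statement 2 implies statement 3. If statement 1 fails, Proposition 4 with $t=1$ gives aliases at $m=2k+\mu+c-1$ for every $c$, so statement 3 fails. ∎

## Appendix B. Proof of Lemma 7

The case $\rho=n$ forces $A=0$, so assume $\rho<n$. Fix a certified configuration, with residuals $z_l^\circ$ and span $U$. Let $D$ be the dimension of the domain of the surjective maps $\bar B_l$, and fix $\varepsilon>0$.

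**Step 1: an adapted inner product.** We find an inner product in which the projections $P_l$ onto $(\ker\bar B_l)^\perp$ satisfy
$$\operatorname{tr}\Big(I-\sum_l\omega_lP_l\Big)_+\le\Delta+\varepsilon. \tag{4}$$
Define $\Psi(\Sigma)=\log\det\Sigma-\sum_l\omega_l\log\det(\bar B_l\Sigma\bar B_l^\top)$. We claim that
$$\Psi(\Sigma)\le\Delta\log\lambda_{\max}(\Sigma)+O(1)\qquad\text{for }\Sigma\succeq I. \tag{5}$$

Given an ordered orthonormal basis, let $W_i$ be the span of its first $i$ vectors. Let $I_l$ be the set of indices at which $\dim\bar B_lW_i$ increases. The corresponding minor of $\bar B_l$ is bounded away from zero on a neighborhood of this basis.

Suppose $\Sigma$ has its eigenbasis in that neighborhood, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge\lambda_{D+1}:=1$. The Cauchy–Binet formula and summation by parts give
$$\Psi(\Sigma)\le\sum_{i=1}^D\log\frac{\lambda_i}{\lambda_{i+1}}\Big(i-\sum_l\omega_l\,|I_l\cap[1,i]|\Big)+O(1).$$
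Each bracket is at most $\Delta$ by (3). Compactness of the orthogonal group proves (5).

Suppose (4) fails for every inner product. Given $\Sigma$, let $P_l$ project onto the row space of $\bar B_l\Sigma^{1/2}$. Let $\Pi$ be the positive spectral projection of $I-\sum\omega_lP_l$. Replace $\Sigma$ by $\Sigma^{1/2}(I+\theta\Pi)\Sigma^{1/2}$, where $\theta=\varepsilon/D$.

This increases $\Psi$ by at least
$$\log(1+\theta)\operatorname{tr}\Pi-\theta\sum_l\omega_l\operatorname{tr}(P_l\Pi)\ge\theta(\Delta+\varepsilon/2).$$
It preserves $\Sigma\succeq I$ and increases $\log\lambda_{\max}$ by at most $\theta$. Iterating from $\Sigma=I$ contradicts (5). From now on we use an inner product satisfying (4).

**Step 2: linearization.** A nearby configuration of rank $\rho$ has residual span equal to the graph of a small map $F:U\to U^\perp$. Thus $(P_{U^\perp}-FP_U)z_l=0$. Put $Z=(v,F)$. Subtracting these equations for two nearby configurations gives
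$$\bar B_l(Z-Z')=F'P_UT_{h_l}(v-v')+(F-F')(P_Uz_l-z_l^\circ)+(P_{U^\perp}-F'P_U)(x_l-x_l').$$
On a sufficiently small bounded neighborhood $\Theta$ of rank-$\rho$ configurations, it follows that
$$\|P_l(Z-Z')\|\le\varepsilon\|Z-Z'\|+C\|x_l-x_l'\|. \tag{6}$$

**Step 3: the dimension of $Z(\Theta)$.** Let $Z$ be uniform on a largest $\delta$-separated subset of $Z(\Theta)$, of size $M_\delta$. Choose one configuration for each of its points. Let $Q_l$ be the cell of the $\delta$-grid containing $x_l$. Its entropy satisfies $\operatorname{Ent}(Q_l)\le(k+o(1))\log(1/\delta)$.

Let $Y_t=\sqrt tZ+\xi$, with $\xi$ an independent standard Gaussian vector, and let $t_*=\delta^{-2}$. Averaging over these random variables, define
$$\Sigma_t=\mathbb E\operatorname{Cov}(Z\mid Y_t),\qquad\Sigma_t^l=\mathbb E\operatorname{Cov}(Z\mid Y_t,Q_l).$$
Then $0\preceq\Sigma_t^l\preceq\Sigma_t\preceq I/t$. The I-MMSE identity, applied with and without conditioning on $Q_l$, states that
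$$\int_0^{t_*}\operatorname{tr}\Sigma_t\,dt=2I(Z;Y_{t_*}),\qquad \int_0^{t_*}\operatorname{tr}(\Sigma_t-\Sigma_t^l)\,dt=2I(Q_l;Y_{t_*})\le2\operatorname{Ent}(Q_l).$$

The possible values of $Z/\delta$ are $1$-separated, so $\sum_ze^{-\|y-z/\delta\|^2/2}=O(1)$ uniformly in $y$. The cross-entropy bound gives $\operatorname{Ent}(Z\mid Y_{t_*})=O(1)$. Hence $I(Z;Y_{t_*})\ge\log M_\delta-O(1)$.

Apply (6) to two conditionally independent copies of $Z$ given $(Y_t,Q_l)$. This gives $\operatorname{tr}(P_l\Sigma_t^l)\le2\varepsilon^2D/t+O(\delta^2)$. Together with (4),
$$\operatorname{tr}\Sigma_t\le\frac{\Delta+\varepsilon}{t}+\sum_l\omega_l\Big[\operatorname{tr}(\Sigma_t-\Sigma_t^l)+\frac{2\varepsilon^2D}{t}+O(\delta^2)\Big].$$
Integrate over $[1,t_*]$, noting that $[0,1]$ contributes $O(1)$. The upper box-counting dimension of $Z(\Theta)$ is therefore at most $\Delta+\varepsilon+(k+2\varepsilon^2D)\sum\omega_l$. For small $\varepsilon$, this is less than $m\rho$.

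**Step 4: the null set.** If the graph of $F$ lies in $\ker A$, then $A|_U=-A|_{U^\perp}F$. For fixed $A|_{U^\perp}$, the possible values of $A|_U\in\mathbb R^{m\times\rho}$ form a set of dimension less than $m\rho$. This remains true when $F$ ranges over the closure of its possible values. By Fubini's theorem, these operators form a null set. Countably many neighborhoods $\Theta$ cover all certified configurations. ∎

## Appendix C. Technical Lemmas

### C.1 A second-moment bound

**Lemma 12.** *On any probability space, let $M_h$ be linear contractions and let $a(h)\in\mathbb R^\rho$ satisfy $\mathbb E\,aa^\top=I$. Let $W$ be a space of pairs $(u,H)$, and let $r_h$ be the rank on $W$ of $(u,H)\mapsto M_hu-Ha(h)$. Let $E$ be the $u$-projection of $W$. For $\alpha>0$ and $\gamma\ge1$, put*
$$\tau=\sum_{i=1}^\rho\|\mathbb E[a_iM_h]P_E\|^2,\qquad \ell=\dim E-\mathbb E\|M_hP_E\|^2,\qquad\Phi=\dim W-\mathbb E[(\alpha+\gamma\|a\|^2)r_h].$$

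*(a) If $1/\alpha+1/\gamma\le1$, then $\Phi\le\tau+\ell$.*

*(b) If the $M_h$ are isometries, then $\Phi\le\sum_{i=1}^{\dim E}x(\sigma_i^2)$ for some $\sigma_i$ with $\sum\sigma_i^2=\tau$. Here $x(c)$ is the larger root of $(\alpha-1+x)(\gamma-1+x)=\alpha\gamma c$.*

*(c) If the $M_h$ are isometries and $\alpha>1$, then $\Phi\le\alpha\gamma\tau/(\sqrt{\alpha-1}+\sqrt{\gamma-1})^2$.*

*Proof.* Give $W$ the squared norm $\|u\|^2/\alpha+\|H\|^2/\gamma$. Choose an orthonormal basis $(u_i,H_i)$ in which the $u_i$ are mutually orthogonal. The map at $h$ has squared operator norm at most $\alpha+\gamma\|a(h)\|^2$. A squared Frobenius norm is at most the rank times the squared operator norm, so
$$\Phi\le\sum_i\big(1-\mathbb E\|M_hu_i-H_ia\|^2\big).$$

Terms with $u_i=0$ equal $1-\gamma\le0$. For each of the other $\dim E$ terms, write
$$X=\|u_i\|,\qquad Y=\|H_i\|,\qquad\sigma_i=\|\mathbb E[M_hu_ia^\top]\|/X,\qquad b_i^2=\mathbb E\|M_hu_i\|^2/X^2.$$
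Then $\sigma_i\le b_i\le1$, $\sum\sigma_i^2=\tau$ and $\sum(1-b_i^2)=\ell$. Moreover,
$$\mathbb E\|M_hu_i-H_ia\|^2\ge b_i^2X^2-2\sigma_iXY+Y^2 .$$

Minimizing over either variable shows that the right side is at least $(b_i^2-\sigma_i^2)\max(X,Y)^2$. In case (a), $\max(X,Y)\ge1$, which proves (a).

In case (b), $b_i=1$, and the minimum subject to $X^2/\alpha+Y^2/\gamma=1$ is $1-x(\sigma_i^2)$. Part (c) follows from $(p+x)(q+x)\ge x(\sqrt p+\sqrt q)^2$ for $p,q,x\ge0$. ∎

### C.2 Reduction to irreducible blocks

We use two standard forms of Schur orthogonality. First, on $V_j$,
$$\mathbb E[(T_h)_{ab}(T_h)_{cd}]=s_j^{-1}\sum_q q_{ac}q_{bd}. \tag{7}$$
Here $q$ runs over the identity and the $e_j-1$ standard imaginary units of $K_j$, which are skew-symmetric orthogonal matrices.

Second, let $E\subset V_j$ be $K_j$-invariant. The functions $h\mapsto\langle\xi,T_hu\rangle$, with $u\in E$ and $\xi\in V_j$, span a left-invariant space $L_E\subset L^2(\nu)$. It has dimension $(s_j/e_j)\dim E$, and
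$$(s_j/e_j)\|\mathbb E[\varphi T_h]P_E\|^2=\|P_{L_E}\varphi\|^2. \tag{8}$$
These spaces are orthogonal for distinct $j$. In particular, on $\mathbb R^n$,
$$\|\mathbb E[\varphi T_h]\|^2\le\mu\,\mathbb E\varphi^2. \tag{9}$$

Fix a profile and a weight. Since $r_h$ is submodular, $\Phi_\omega$ is supermodular. The sum of two maximizers is therefore a maximizer, and there is a unique largest one.

Every invertible map commuting with $T$, applied to $u$ and to the columns of $H$, preserves $\Phi_\omega$. These maps span the commutant, so the largest maximizer is invariant under the commutant. It thus equals $\bigoplus_jW_j^{\oplus c_j}$ for some $K_j$-invariant spaces $W_j\subset V_j^{1+\rho}$, which we call *blocks*.

Put $d_j=(s_j/e_j)\Phi_\omega(W_j)$. Maximality gives $d_j\ge0$, and
$$\operatorname{def}(\omega)=\sum_j\frac{e_jc_j}{s_j}\,d_j\le\mu\sum_jd_j. \tag{10}$$
The multiplicities of the real characters are each at most $\mu^*$, and they sum to at most $2\mu^*$. Keeping only the two real characters with the largest $d_j$ gives
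$$\operatorname{def}(\omega)\le\mu^*\sum_{j\in I}d_j\quad\text{for a set }I\text{ containing at most two real characters}. \tag{11}$$

Let $L$ be the span of the coordinates of $a$, and let $E_j$ be the $u$-projection of $W_j$. Define
$$N_j=\dim L_{E_j},\qquad\tau_j=\|P_LP_{L_{E_j}}\|^2,\qquad R_j(h)=\frac{s_j}{e_j}r_h(W_j),\qquad S_j=\{R_j>0\}.$$
Then $N_j$ is a multiple of $s_j$, $N_j\le s_j^2$, $\tau_j\le N_j$ and $\sum\tau_j\le\rho$. Since $r_h(W_j)$ is a multiple of $e_j$, we have $R_j\ge s_j$ on $S_j$.

For a set $I$ of indices, write $N_I,\tau_I,R_I,d_I$ for the sums and $S_I$ for the union. For weights $\alpha+\|a\|^2$, Lemma 12(b) shows that blocks with $N_j=0$ have $d_j=0$. We discard them when using these weights.

**Lemma 13.** *If $N_I>0$, then $\nu(S_I)\ge1-\rho/N_I$.*

*Proof.* Each function in $L_I=\bigoplus_{j\in I}L_{E_j}$ agrees outside $S_I$ with a function in $L$. So a subspace of $L_I$ of dimension at least $N_I-\rho$ is supported on $S_I$. By left invariance, every orthonormal basis of $L_I$ satisfies $\sum\varphi_i(h)^2=N_I$. Integrating over $S_I$ gives $N_I-\rho\le N_I\nu(S_I)$. ∎

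**Lemma 14.** *Let $\omega=\alpha+\|a\|^2$ with $\alpha>1$, and let $c\in[0,1]$. Suppose that $\tau_I\le cN_I$ and*
$$\mathbb ER_I\ge N_I\,\delta_\alpha(c),\qquad\text{where }\ \delta_\alpha(c)=\frac{4c(1-c)}{(\alpha-1)^2+4\alpha c}.$$
*Then $d_I\le cN_I$.*

*Proof.* Write $\delta=\delta_\alpha(c)$ and
$$y=\frac{(\alpha-1)^2+4\alpha c}{2(\alpha-1+2c)}\in(0,\alpha).$$
The space $\bigoplus_{j\in I}W_j^{\oplus s_j/e_j}$ has rank function $R_I$, and its $u$-projection has dimension $N_I$. By (8), its value of $\tau$ is $\tau_I$.

Apply Lemma 12(b) with parameters $(\alpha-y,1)$. The function $x$ is increasing and concave, so $d_I\le N_I(x(c)-y\delta)$. Substituting $c+y\delta$ into the quadratic that defines $x(c)$ gives
$$-c(1-c)+y\delta(\alpha-1+2c)-y^2\delta(1-\delta)=0.$$
Thus $c+y\delta$ is the nonnegative root $x(c)$. ∎

**Lemma 15.** *Let $\omega=\rho+\|a\|^2$. If $N_j=s_j=\rho$, then $d_j\le\rho-\frac\rho2(\rho-\tau_j)$.*

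*Proof.* Write $S=S_j$. Split $L=L'\oplus L''$ orthogonally, where $L''$ consists of the functions supported on $S$. Rotate coordinates so that $a=(a',a'')$ accordingly, and put $\Lambda=\mathbb E[\mathbf 1_S\|a'\|^2]$.

The subspace $W_j\cap\{u=0\}$ has codimension $e_j$ in $W_j$. On it, $Ha$ vanishes outside $S$ and so involves only $a''$. Summing $\mathbb E\|Ha\|^2$ over an orthonormal basis bounds its dimension by $\mathbb E[\|a''\|^2r_h(W_j)]$. Since $r_h(W_j)\ge e_j$ on $S$,
$$d_j\le\rho\,(1-\rho\nu(S)-\Lambda).$$

Let $Y=\mathbf 1_{S^c}L$, which has the same dimension as $L'$. It contains $\mathbf 1_{S^c}\varphi$ for every $\varphi\in L_{E_j}$. Hence
$$\|(I-P_Y)P_{L_{E_j}}\|^2\le\rho\nu(S),$$
$$\|(I-P_L)P_Y\|^2\le\|(I-P_{L'})P_Y\|^2=\|(I-P_Y)P_{L'}\|^2\le\Lambda .$$
The triangle inequality gives $\rho-\tau_j=\|(I-P_L)P_{L_{E_j}}\|^2\le2(\rho\nu(S)+\Lambda)$, which proves the lemma. ∎

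## Appendix D. Proof of Proposition 9

In Steps 1 and 2, $V$ is real irreducible of dimension $s\ge2$, with commutant $K$ of dimension $e$.

**Step 1: agreement with an isometry.** Let $E\subset V$ be $K$-invariant of dimension $w$, and let $M:E\to V$ be a $K$-linear isometry. Put
$$f(h)=\max_\pm\dim\{u\in E:T_hu=\pm Mu\}.$$
We show that $\mathbb Ef\le w/2$.

The map $N_h=M^\top T_h|_E$ is a contraction of $E$. So $N_hu=\pm u$ implies $N_h^\top u=\pm u$. Its symmetric part $Y_h$ therefore has an eigenvalue $\epsilon(h)\in\{\pm1\}$ of multiplicity at least $f(h)$, taking $\epsilon(h)=1$ if $f(h)=0$. By (7),
$$\mathbb E\|N_h\|^2=\frac{w^2}{s},\qquad\mathbb E\operatorname{tr}N_h^2=\frac{(2-e)w}{s}.$$
Thus $\mathbb Ef\le\mathbb E\operatorname{tr}Y_h^2=w(w+2-e)/(2s)$. This proves the claim unless $e=1$ and $w=s$. In that case $N_h$ is orthogonal, and (7) gives $\mathbb E(\operatorname{tr}N_h)^2=1$. There are three possibilities.

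*If $s\ge4$,* use $f\le\frac49\operatorname{tr}\big[(\epsilon Y_h+\frac12I)^2\big]$. This gives
$$\mathbb Ef\le\frac49\Big(\frac{s+1}2+1+\frac s4\Big)=\frac{s+2}3\le\frac s2 .$$

*If $s=2$,* then $f$ equals $1$ at reflections, $2$ at $\pm I$, and $0$ at other rotations. Irreducibility provides a rotation $T_g\ne\pm I$. Then $f(h)+f(hg)\le2$ for every $h$.

*If $s=3$,* replace $T_h$ by $\det(T_h)T_h$ and $M$ by $\det(M)M$. This does not change $f$. Every closed irreducible subgroup of $SO(3)$ contains a tetrahedral group $\Gamma$ of order $12$. The value of $f-1$ is $2$ at the identity, $1$ at half-turns and $0$ otherwise. Its sum over $\Gamma$ is $5$.

Every other coset of $\Gamma$ in $SO(3)$ consists of three cosets of its Klein subgroup, and the four traces in each of these sum to zero. Three half-turns would force the fourth element to be the identity. So each contains at most two half-turns, and the sum of $f-1$ over the coset of $\Gamma$ is at most $6$. Hence $\mathbb Ef\le3/2$.

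**Step 2: arbitrary blocks.** Let $W\subset V^2$ be $K$-invariant, and put $D_h=W\cap\ker B_h$. We show that $\mathbb E\dim D_h\le\frac12\dim W$, which is equivalent to $\Phi_2(W)\le0$.

Choose a basis $(u_i,H_i)$ of $W$ that diagonalizes both $\|u\|^2$ and $\|H\|^2$. Let $t_0$ be a median of the ratios $\|u_i\|/\|H_i\|\in[0,\infty]$. Let $w_-,w_0,w_+$ count the ratios below, equal to and above $t_0$.

The form $a(h)^2\|H\|^2-\|u\|^2$ vanishes on $D_h$. Its signature gives $\dim D_h\le\max(w_-,w_+)\le\frac12\dim W$ whenever $|a(h)|\ne t_0$. This settles the case $t_0\in\{0,\infty\}$.

Otherwise, the radical of $t_0^2\|H\|^2-\|u\|^2$ on $W$ is $K$-invariant. It is the graph of $M/t_0$ for a $K$-linear isometry $M$ on a space of dimension $w_0$. When $|a(h)|=t_0$, we have $\dim D_h\le\min(w_-,w_+)+f(h)$.

Put $p=\nu(|a|=t_0)$ and $b=|w_+-w_-|$. The median property gives $b\le w_0$. By Step 1,
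$$\mathbb E\dim D_h\le\min(w_-,w_+)+(1-p)b+\min(p,\tfrac12)w_0\le\min(w_-,w_+)+\frac{b+w_0}2=\frac{\dim W}2 .$$

**Step 3: real characters.** A block with $d_\chi>0$ for a real character $\chi$ is a line in $\mathbb R^2$. Hence, for some $t_\chi\ne0$,
$$d_\chi=2\nu(a=t_\chi\chi)-1\le\mathbb E[\operatorname{sign}(a)\operatorname{sign}(t_\chi)\chi].$$
Bessel's inequality gives $\sum c_\chi d_\chi\le\beta$. For distinct characters, $d_\chi+d_{\chi'}\le\mathbb E|\chi\pm\chi'|=1$. Now apply (10) and (11). ∎

## Appendix E. Proof of Proposition 10

A *direction* is a line through the origin in $\mathbb R^2$. Its mass is the probability that it contains $a(h)$. Each case below assumes that the earlier ones do not apply.

**Case 1: $\nu(|\theta^\top a|=1)\le3/4$ for every $\theta\in\mathbb R^2$.** Take $\omega=2+\|a\|^2$. By (10), it suffices to prove $d_j\le\tau_j$ for each block.

If $N_j=2$, then $s_j=2$ and Lemma 15 applies. For the other blocks, apply Lemma 14 with $c=\tau_j/N_j\le2/N_j$. The function $\delta_2(c)=4c(1-c)/(1+8c)$ increases on $[0,1/4]$ and has maximum $1/4$.

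For a real character $\chi$, some function in $L$ equals $\chi$ outside $S_j$. Hence $\mathbb ER_j\ge\nu(S_j)\ge1/4$, as required.

For $N_j\ge3$, put $b=N_j/s_j$, an integer with $b\le\sqrt{N_j}$. Lemma 13 gives $\mathbb ER_j/N_j\ge(1-2/N_j)/b$. This is at least $1/4$ when $N_j<8$. When $N_j\ge8$,
$$\delta_2(c)\le\delta_2(2/N_j)=\frac{8(1-2/N_j)}{N_j+16}\le\frac{1-2/N_j}{\sqrt{N_j}} .$$
So Lemma 14 applies to every remaining block.

**Case 2: one direction has mass $p\ge9/16$.** On the corresponding set $\mathcal P$, write $a(h)=b(h)a_0$ with $\mathbb E[b^2\mid \mathcal P]=1$. Map $W$ by $(u,H)\mapsto(u,Ha_0)$. The kernel has dimension at most $r_h(W)$ for every $h\notin \mathcal P$, and $\nu(\mathcal P^c)>0$.

Apply Lemma 12(c) to the image, under $\nu(\cdot\mid \mathcal P)$ and with $\alpha=\gamma=3/2$. By (9), $\tau\le\mu/p$. Therefore
$$\dim W\le\mathbb E[r_h\mid \mathcal P^c]+\tfrac32\mathbb E[(1+b^2)r_h\mid \mathcal P]+\frac{9\mu}{8p}.$$
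This weight has mean $4$, and the last term is at most $2\mu$.

**Case 3: two directions carry all the mass.** Their sets $\mathcal P_1,\mathcal P_2$ have masses $p_i>7/16>1/3$. On $\mathcal P_i$, write $a=b_ia_i$, normalized as in Case 2. Put
$$C_i=\{Ha_i:(0,H)\in W\},\qquad t_i=\dim C_i .$$
If $w$ is the dimension of the $u$-projection of $W$, then $\dim W\le w+t_1+t_2$.

For $h\in \mathcal P_i$, the image $B_hW$ contains $C_i$. Apply Lemma 12(a) to the $w$-dimensional space $\{(u,P_{C_i^\perp}Ha_i):(u,H)\in W\}$, under $\nu(\cdot\mid\mathcal P_i)$, with $M_h=P_{C_i^\perp}T_h$ and $\alpha=\gamma=2$. The ranks are $r_h-t_i$, while $\ell\le t_i$ and $\tau\le\mu/p_i$. Hence
$$w+3t_i\le\mathbb E[(2+2b_i^2)r_h\mid \mathcal P_i]+\mu/p_i .$$
Multiply by $p_i$ and add. This gives a weight of mean $4$ and defect at most $2\mu$.

**Case 4: no two directions carry all the mass.** Assume that alternative 2 of the proposition fails. Then almost every quadruple of either type has a nonzero common kernel vector $(u,H)$. If the quadruple contains two directions, then $u\neq0$. At each of its points, $\|Ha(h)\|=\|u\|$.

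Three distinct directions determine a quadratic form on $\mathbb R^2$. Fix a typical triple with distinct directions and vary the fourth point. This gives a nonzero $\Omega\succeq0$ with $a^\top\Omega a=1$ almost everywhere. Consequently, after discarding a null set, every common kernel vector of a triple with distinct directions satisfies
$$H^\top H=\|u\|^2\Omega. \tag{12}$$

*Suppose $\Omega=\theta\theta^\top$.* Draw $h_1\sim\nu$. Then draw $(h_2,h_3)\sim\nu^2$ conditioned on the three directions being distinct, an event of positive probability. Let $W^0\subset W$ consist of the pairs with $H$ of the form $\xi\theta^\top$. By (12), the common kernel of the triple in $W$ lies in $W^0\cap\ker B_{h_1}$. So
$$\sum_{i=1}^3r_{h_i}(W)\ge\dim W-\dim W^0+r_{h_1}(W^0).$$
Proposition 9, applied to the profile $\theta^\top a$, gives $\dim W^0\le2\mathbb Er_h(W^0)+\min(\mu^*,\beta)$. Hence
$$\dim W\le\sum_{i=1}^3\mathbb E\,r_{h_i}(W)+\mathbb E\,r_h(W)+\min(\mu^*,\beta).$$
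The laws of the $h_i$ are absolutely continuous, so this is a weight of mean $4$.

*Suppose $\Omega\succ0$.* We derive a contradiction. A line meets the ellipse $a^\top\Omega a=1$ in at most two points. Since Case 1 fails, two directions have total mass $q_1+q_2>3/4$, with $q_1\ge q_2$. Call their sets $\mathcal P_1,\mathcal P_2$, and let $\mathcal P_3$ be the rest, of mass $q_3$. Since Cases 2 and 3 fail, $q_2,q_3>0$.

Define $m_{ij}(g)=\nu\{h\in \mathcal P_i:gh\in \mathcal P_j\}$, whose Haar mean is $q_iq_j$. We claim that
$$m_{12}m_{13}=m_{21}m_{23}=0\quad\text{almost everywhere}. \tag{13}$$
Otherwise, with positive probability, the tuple $(h,h',gh,gh')$ has $a(h)\parallel a(h')$ and contains three directions. By (12), its kernel vector has $H$ injective. From $T_hu\parallel T_{h'}u$ we get $T_{gh}u\parallel T_{gh'}u$. Thus $a(gh)\parallel a(gh')$, which is impossible.

Let $G_0$ be the closed subgroup preserving $\mathcal P_3$ up to null sets. Since $m_{33}=q_3$ on $G_0$ and $m_{33}$ has mean $q_3^2$, we have $\nu(G_0)\le q_3$.

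By (13), almost every $g\notin G_0$ has $m_{12}=0$ or $m_{21}=0$. The identity $m_{12}+m_{32}=m_{21}+m_{23}$ then gives $m_{12}\le m_{23}$.

Let $\varphi$ be the $G_0$-average of $\mathbf 1_{\mathcal P_1}$. The mean of $m_{12}$ over $G_0$ is $\int_{\mathcal P_1\cup \mathcal P_2}\varphi(1-\varphi)\,d\nu$, which is at most $q_1q_2/(q_1+q_2)$ by concavity. Therefore
$$q_1q_2\le q_2q_3+q_3\,\frac{q_1q_2}{1-q_3}.$$
As $q_3<1/4$, this gives $q_1<1/4+q_1/3$, so $q_1<3/8$. That contradicts $q_1+q_2>3/4$. ∎

## Appendix F. Proof of Proposition 11

The second bound follows from (9) and Lemma 12(c) with $(\alpha,\gamma)=(2,4/3)$. The resulting constant is $8/(1+\sqrt3)^2<1.08$.

For the first bound, take $I$ from (11). We must show $d_I\le\rho$. Write $N=N_I$. If $N\le\rho$, apply Lemma 14 with $c=1$. Otherwise, with $\alpha=\rho$ and $c=\rho/N$, it suffices to prove
$$\mathbb ER_I\ge\psi:=\frac{4\rho(N-\rho)}{(\rho-1)^2N+4\rho^2}. \tag{14}$$

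Let $I'$ be $I$ without its real characters, so that $N'=N_{I'}\ge N-2$. Since $R_I\ge\mathbf 1_{S_I}+\mathbf 1_{S_{I'}}$, Lemma 13 gives
$$\mathbb ER_I\ge(1-\rho/N)+(1-\rho/N')_+ . \tag{15}$$

**Ranks $\rho\ge4$.** Here $(\rho-1)^2\ge2\rho$, so $\psi\le2(N-\rho)/(N+2\rho)$. For $N\le2\rho$, this is at most $1-\rho/N$. For $N>2\rho$, it is at most $2-3\rho/N\le2-\rho/N-\rho/(N-2)$. In both cases (15) implies (14).

**Rank $\rho=3$.** Now $\psi=3(N-3)/(N+9)$. Bound (15) suffices for $N=4$, and for $N=5$ with $N'\ge4$. It also suffices for $6\le N\le11$, where direct substitution gives
$$1+\frac3N+\frac3{N-2}\le\frac{36}{N+9}.$$

For $N\ge12$, we have $\psi\le\min\{3,(N-3)/7\}$. A block with $N_j\ge16$ has $s_j\ge4$, so $\mathbb ER_j\ge4(1-3/16)>3$ and we are done. Otherwise, partition $I$ as follows and apply Lemma 13 to each part.

- A block with $5\le N_j\le15$ has $s_j\ge3$. It contributes at least $3(1-3/N_j)\ge N_j/7$.
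- Group the other blocks of $I'$ greedily into parts of total size $b\in[5,8]$. Each contributes at least $2(1-3/b)\ge b/7$.
- The leftover blocks and the real characters have total size $b\le6$. They contribute at least $(b-3)/7$.

Thus $\mathbb ER_I\ge(N-3)/7$, which proves (14).

It remains to treat $N=5$ with $N'=3$. Then $I$ consists of two real characters and one block with $N_j=s_j=3$. Lemma 15 gives $d_j\le3-\frac32(3-\tau_j)$. Lemma 12(c) gives $d_\chi\le\frac32\tau_\chi$ for each real character. Since the three values of $\tau$ sum to at most $3$, we obtain $d_I\le3$ directly. ∎

## Appendix G. Proof of Theorem 3

Let $\kappa=\min\{\mu^*,\max(1.08\mu,\beta)\}$, so that $\kappa\ge\mu$ and $m>2k+\kappa+5$.

The closure of $\mathcal X$ also satisfies Assumption 1. Since $m>2k$, almost every $A$ is injective on it (Sauer et al., 1991, applied to its intersections with balls). For such $A$, an alias of $\mathcal X$ is an alias of the closure. We may therefore assume that $\mathcal X$ is closed.

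Consider the laws $\nu^J$ for all $J$, together with the law of $(h_1,h_2,h_3h_1,h_3h_2)$. By Lemma 7 and Fubini's theorem, almost every $A$ has the following property:

> $(\ast)$ Under each of these laws, almost every tuple admits no certified configuration with $U\subset\ker A$.

Fubini's theorem applies because certification is a semialgebraic condition on $(T_{h_l},z_l)_l$. The exceptional set of tuples and operators is thus a projection of a Borel set, and is universally measurable.

Fix an $A$ that satisfies $(\ast)$ and is injective on $\mathcal X$. Suppose $v$ is an alias. Let $x_h$ be the unique point of $\mathcal X$ with $Ax_h=AT_hv$. The map $h\mapsto x_h$ is Borel. It is also bounded, since injectivity on a closed cone gives $\|Ax\|\ge c\|x\|$ there for some $c>0$.

By invariance, the residuals $z_h=T_hv-x_h\in\ker A$ are nonzero. Let $U$ be the smallest subspace containing almost all of them, and let $\rho=\dim U\geq1$. In a suitable basis of $U$, their coordinates form a profile $a$ of rank $\rho$. Then $\bar B_h(u,H)=P_{U^\perp}T_hu-Ha(h)$, where $H:\mathbb R^\rho\to U^\perp$.

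We now find a weight $\omega$ and a number $\Delta$ such that
$$\dim W\le\mathbb E[\omega\dim(\bar B_hW)]+\Delta\quad\text{for all }W,\qquad k\,\mathbb E\omega+\Delta<m\rho. \tag{16}$$

**Ranks $\rho\ge6$.** Apply Lemma 12(a) with $M_h=P_{U^\perp}T_h$, $\alpha=1+\sqrt\rho$ and $\gamma=1+1/\sqrt\rho$. We have $\ell\le\rho$, and (9) gives $\tau\le\rho\mu$. The weight has mean $(1+\sqrt\rho)^2\le2\rho$. So (16) holds with $\Delta=\rho(\mu+1)$.

**Ranks $\rho\le5$.** Lift $W$ to $\widetilde W=W\oplus\operatorname{Hom}(\mathbb R^\rho,U)$. Then
$$\dim\widetilde W=\dim W+\rho^2,\qquad r_h(\widetilde W)\le\dim(\bar B_hW)+\rho .$$
Except under alternative 2 of Proposition 10, Propositions 9–11 give a weight of mean at most $2\rho$ and defect at most $\rho\kappa$. Applied to $\widetilde W$, it gives the first part of (16) with $\Delta=\rho\kappa+\rho^2$. The second part holds because $2k+\kappa+\rho<m$.

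Under alternative 2, unit weights on the four elements give $\dim\widetilde W\le\sum_lr_{h_l}(\widetilde W)$. Their residuals span $U$, since otherwise the common kernel would be nontrivial. The same calculation then certifies the quadruple with positive probability, contradicting $(\ast)$.

**Passing to a finite tuple.** Draw independent Haar elements $h_1,\dots,h_J$ and set $\omega_l=\omega(h_l)/J$. The rank $\dim(\bar B_hW)$ is lower semicontinuous in $W$. By monotone convergence and compactness, the set of subspaces is covered by finitely many neighborhoods on each of which $\dim W$ is constant and
$$\mathbb E\big[\omega\inf_{W'}\dim(\bar B_hW')\big]\ge\dim W-\Delta-\varepsilon ,$$
where the infimum runs over the neighborhood.

Apply the law of large numbers to these finitely many infima and to $\omega$. With probability tending to one, (3) holds with $\Delta+2\varepsilon$ in place of $\Delta$, the weights sum to at most $\mathbb E\omega+\varepsilon$, and the $z_{h_l}$ span $U$. For small $\varepsilon$, the configuration $(v,x_{h_1},\dots,x_{h_J})$ is then certified. This contradicts $(\ast)$, so no alias exists. ∎
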